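# Greedy-GQ Attains a Nearly Optimal Rate under Markovian Noise by the Choice of Stepsizes

Claude

*Autonomous unpublished manuscript*

## Abstract

Greedy-GQ is a two timescale algorithm for off-policy control that minimizes a non-convex objective $J$. Wang and Zou bounded $\mathbb E\|\nabla J\|^2$ after $T$ Markovian samples by $\mathcal O(T^{-1/3}\log T)$, and later work improved the exponent to $1/2$. We show that the original single-sample updates reach $\mathcal O(T^{-1+\varepsilon})$ for every $\varepsilon>0$, when the number of features is fixed and the target policy is sufficiently smooth. Softmax is such a policy. No algorithm can improve on $1/T$. Our stepsizes do not depend on the data, and we assume nothing about the curvature of $J$ at its stationary points. The proof replaces the descent lemma by two pathwise inequalities for perturbed gradient flows, which we derive from Lipschitz stratifications.

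## 1 Introduction

In off-policy reinforcement learning, an agent learns about one policy from data generated by another. With function approximation, Q-learning can diverge in this setting [3]. Greedy-GQ [14] addresses the problem by descending the mean squared projected Bellman error $J$. It keeps two weight vectors, updates them on two timescales, and uses each transition once.

Since $J$ is non-convex, progress is measured by $\|\nabla J\|^2$. Wang and Zou [19] gave the first finite-sample bound, and subsequent analyses reached the usual rate of non-convex stochastic gradient descent (SGD). The statistical limit, however, is $1/T$. This paper closes the gap in the exponent without changing the updates.

| Work | Updates | Rate after $T$ samples |
|---|---|---|
| Wang and Zou [19] | original | $T^{-1/3}\log T$ |
| Xu and Liang [20] | mini-batch | $T^{-1/2}$ |
| Ma et al. [13] | variance reduced | $T^{-1/2}$ |
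| Wang, Zhou and Zou [18] | original | $T^{-1/2}\log T$ |
| This paper | original | $T^{-1+\varepsilon}$ |

### 1.1 Summary of Major Challenges and Contributions

The descent lemma charges $\mathcal O(\alpha^2)$ for the noise in each step of size $\alpha$, and the accumulation of these charges produces the exponent $1/2$. We prove that they do not accumulate. Up to a small power of $T$, the objective never rises by more than $\alpha$ during a run with stepsize $\alpha$.

A second difficulty is that flat valleys of $J$ require large steps, while large steps inject noise into its stiff directions. Lowering the stepsize may then reveal a new valley. We let the stepsize follow a ruler sequence, which returns to every scale many times. We show that whenever one scale stalls, $J$ is nearly constant in an additional direction. With $N$ features this can happen at most $N$ times in succession.

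Third, the tracking error of the fast timescale is much larger than the gradient norm we aim for. We therefore bound its accumulated effect on the slow iterate, which is no larger than that of the sampling noise.

The result has two costs. It needs more derivatives of the policy than [18, 19], although it covers softmax and mellowmax, the examples given in [19]. Its constants are also not explicit and can grow very quickly with $N$. The theorem settles the exponent, and we do not claim that the schedule is practical.

### 1.2 Related Work

**Greedy-GQ.** The bounds in the table are the closest earlier results. The bound of [18] is the best we know for the original updates, and it still applies to policies whose gradient is merely Lipschitz.

**Non-convex SGD and stepsize schedules.** Stopping at a random time, and choosing among candidates by estimated gradients, come from Ghadimi and Lan [8]. Their rate $T^{-1/2}$ is optimal when the dimension may grow with $T$ [2]; here the dimension is fixed. Tadić [17] obtained asymptotic rates that depend on a Łojasiewicz exponent. Geometric stepsize grids are used for least squares in [7], and the silver schedule [1] follows a ruler sequence in deterministic convex optimization.

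**Stratifications.** Lipschitz stratifications are due to Mostowski [15] and were developed by Parusiński [16]. We use the uniform version of Halupczok and Yin [9]. Lai and Song [11] and Chzhen and Schechtman [6] have applied such stratifications to the subgradient method. We pass from smooth functions to polynomials as in Yomdin's quantitative Sard theorem [21]. Treating the graph of a function together with the graph of zero is the device behind contact equivalence; see [5] for its Lipschitz form.

## 2 Preliminaries

### 2.1 Markov Decision Process

Consider a Markov decision process with state space $\mathcal S$, finite action set $\mathcal A$, rewards in $[0,r_{\max}]$ and discount factor $\gamma\in(0,1)$. A fixed behavior policy generates one trajectory $(S_t,A_t,r_t,S_{t+1})_{t\ge0}$. We write $\mu$ for its stationary law and $\mathbb E_\mu$ for the expectation over one stationary transition.

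### 2.2 Linear Function Approximation

Action values are approximated by $\theta^\top\phi_{s,a}$, where $\theta,\phi_{s,a}\in\mathbb R^N$. For a target policy $\pi_\theta$, put $\phi_t=\phi_{S_t,A_t}$ and
$$\bar V_s(\theta)=\sum_a\pi_\theta(a|s)\,\theta^\top\phi_{s,a},\qquad \delta_t(\theta)=r_t+\gamma\bar V_{S_{t+1}}(\theta)-\theta^\top\phi_t .$$
With $C=\mathbb E_\mu[\phi_t\phi_t^\top]$ and $\omega^*(\theta)=C^{-1}\mathbb E_\mu[\delta_t(\theta)\phi_t]$, the objective is $J(\theta)=\omega^*(\theta)^\top C\omega^*(\theta)$. We write $f=J/2$.

### 2.3 Greedy-GQ Algorithm

The updates of [14] are
$$\begin{aligned}\theta_{t+1}&=\theta_t+\alpha_tG_t,\qquad G_t=\delta_t(\theta_t)\phi_t-\gamma(\omega_t^\top\phi_t)\nabla\bar V_{S_{t+1}}(\theta_t),\\ \omega_{t+1}&=\omega_t+\beta\big(\delta_t(\theta_t)-\phi_t^\top\omega_t\big)\phi_t .\end{aligned}\tag{1}$$
Let $z_t=\omega_t-\omega^*(\theta_t)$ be the tracking error and $B(\theta)=\gamma\mathbb E_\mu[\nabla\bar V_{S_{t+1}}(\theta)\phi_t^\top]$. Since $\nabla f=(B-C)\omega^*$, we can write
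$$G_t=-\nabla f(\theta_t)-B(\theta_t)z_t+\xi_t,\qquad \omega_{t+1}-\omega_t=\beta(-Cz_t+\xi_t').\tag{2}$$
For fixed $(\theta,\omega)$, the noise terms $\xi_t$ and $\xi'_t$ have mean zero under $\mu$.

## 3 Finite-Sample Analysis for Greedy-GQ

The first three assumptions are those of [19].

**Assumption 1 (Solvability).** The smallest eigenvalue of $C$ is at least $\lambda>0$.

**Assumption 2 (Bounded features).** $\|\phi_{s,a}\|\le1$ for all $(s,a)$.

**Assumption 3 (Uniform ergodicity).** There are $c_0>0$ and $\rho_0\in(0,1)$ such that, from every initial state, the law of $S_t$ is within $c_0\rho_0^t$ of stationarity in total variation.

**Assumption 4 (Smoothness of order $p$).** Each $\bar V_s$ is of class $C^p$. Its derivatives of orders $0,\dots,p$ are bounded on bounded sets, uniformly in $s$.

**Lemma 1.** *The softmax policy $\pi_\theta(a|s)\propto e^{\sigma\theta^\top\phi_{s,a}}$ satisfies Assumption 4 for every $p$. So does mellowmax, for which $\bar V_s(\theta)=\sigma^{-1}\log\big(|\mathcal A|^{-1}\sum_ae^{\sigma\theta^\top\phi_{s,a}}\big)$.*

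Given the budget $T$ and an integer $K$, set
$$q=T^{1/K},\quad b=\lceil T^{1/K^3}\rceil,\quad m=b^{K+1}-1,\quad n=\Big\lfloor\frac T{2m}\Big\rfloor,\quad \beta=\frac1{\sqrt n},\quad \alpha^{(k)}=\min\Big\{\frac{q^k}n,\frac\beta{q^4}\Big\}.$$

> **Algorithm 1 (Greedy-GQ with ruler stepsizes).** For $e=1,\dots,m$:
>
> 1. *Pause.* Call the current $\theta$ the $e$-th checkpoint. Take $n$ steps of (1) with $\alpha_t=0$, and let $\bar G_e$ be the average of $G_t$ over these steps.
> 2. *Epoch.* Let the *level* $k$ be the largest integer such that $b^k$ divides $e$. Draw $n_e$ uniformly from $\{1,\dots,n\}$, independently of everything else. Take $n_e$ steps of (1) with $\alpha_t=\alpha^{(k)}$.
>
> Output the checkpoint $\hat\theta$ with the smallest $\|\bar G_e\|$.

For $b=3$ the levels are $0,0,1,0,0,1,0,0,2,\dots$. The algorithm uses at most $T$ transitions and $\mathcal O(N)$ memory, and its whole stepsize sequence can be drawn in advance.

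**Theorem 1.** *There is $K_0$, depending only on $N$, with the following property. Let $K\ge K_0$ and $R\ge\max\{1,\|\theta_0\|,\|\omega_0\|\}$, and let Assumptions 1–4 hold with $p=13NK^3$. Then for all $T\ge T_0$,*
$$\mathbb P\Big(\max_t\|\theta_t\|\le R\ \text{ and }\ \|\nabla J(\hat\theta)\|^2>T^{-1+\frac{14N+29}K}\Big)\le T^{-\log T}.$$
*The threshold $T_0$ depends only on $N,K,R,r_{\max}$ and the constants in the assumptions.*

The analysis in [19] takes the iterates to be almost surely bounded. Part (i) below uses that hypothesis, and part (ii) replaces it by a condition on $J$.

**Corollary 1.** *Let Assumptions 1–3 hold, and let Assumption 4 hold for every $p$. Given $\varepsilon>0$, take $K\ge\max\{K_0,(14N+29)/\varepsilon\}$.*

*(i) If $\|\theta_t\|\le R$ almost surely, with $R$ independent of $T$, then*
$$\mathbb E\|\nabla J(\hat\theta)\|^2=\mathcal O(T^{-1+\varepsilon}).$$

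*(ii) If $\{\theta:J(\theta)\le J(\theta_0)+1\}$ is bounded, then for large $T$ we have $\|\nabla J(\hat\theta)\|^2\le T^{-1+\varepsilon}$ with probability at least $1-T^{-\log T}$. For softmax and finite $\mathcal S$, this set is bounded for all but finitely many $\gamma$.*

A standard reduction to mean estimation shows that the exponent is optimal.

**Proposition 1.** *There is a family of problems with $N=1$, satisfying Assumptions 1–4 with common constants, on which every algorithm using $T$ transitions has worst-case error $\mathbb E\|\nabla J(\hat\theta)\|^2\ge\frac{2(1-\gamma)^2}{3(T+2)}$.*

## 4 Proof Sketch

The proof has five steps. Full details are in the appendix.

**Step 1.** We show that among sufficiently many well separated points on the graph of $f$, one carries a Lipschitz vector field along which the derivative of $f$ is nearly constant. The field can be chosen transversal to any subspace from which the secants stay away (Lemma 3).

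**Step 2.** We consider paths $dx=-\nabla f(x)\,dt+dw$ with $\|w_t-w_s\|^2\le a(t-s)$. Up to small powers of $T$, we prove
$$\|x_t-x_s\|^2\le(a+\operatorname{osc}f)(t-s),\qquad f(x_t)-f(x_s)\le a .$$
If either inequality failed, Step 1 would produce more than $N$ independent directions in $\mathbb R^N$ (Lemmas 6 and 7).

**Step 3.** We show that the Markovian noise and the tracking error together form such a perturbation $w$, with $a$ close to $\alpha$ (Lemmas 8–10).

**Step 4.** Suppose every checkpoint has a large gradient. We show by induction that a stretch of the schedule with top level $k$ lowers $f$ by at least about $q^k/n$. If it did not, many of its top-level epochs would end while the iterate is moving slowly. Step 1 then gives a new flat direction. With that direction added, the induction hypothesis shows that the lower levels alone achieve the decrease (Lemma 12).

**Step 5.** At level $K$ this decrease exceeds the range of $f$. Hence some checkpoint has a small gradient, and the pauses identify one.

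## 5 Conclusion

For smooth target policies and a fixed number of features, the original Greedy-GQ updates attain the optimal exponent under Markovian noise. It remains open whether $T^\varepsilon$ can be replaced by a power of $\log T$, whether monotone stepsizes suffice, and how the constants must depend on $N$.

# Supplementary Materials

## A Useful Lemmas for Proving Theorem 1

Let $\mathcal B$ be the closed ball of radius $R$ about the origin, and let $M=\lceil\sqrt b\rceil$. We write $|\cdot|$ for Euclidean norms, operator norms and lengths of intervals. The letter $c$ denotes constants with the same dependencies as $T_0$, and may change from line to line. Throughout, $T$ is large, so that $c\log^2T\le m\le q^{2/K}$.

We write $u\lesssim v$ if $u\le m^dv$ for an exponent $d$ that **depends only on $N$**, and in particular not on $K$. Only finitely many such exponents occur. We choose $K_0\ge N+13$ so large that $m^d\le q^{1/10}$ for all of them.

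A *field* is a Lipschitz map $X:\mathcal B\to\mathbb R^N$, and $\partial_Xf=X\cdot\nabla f$. Given a length $\ell>0$ and a height $h>0$, define
$$\Gamma(x)=\big(x/\ell,\ f(x)/h\big),\qquad \hat X=\big(X/\ell,\ \partial_Xf/h\big).$$

We often use the following bound. If $E$ is a subspace, $\operatorname{dist}(y,E)\ge\frac12$, and $|y|\le L$ with $L\ge1$, then
$$|v+\zeta y|\ge\frac{|v|+|\zeta|}{5L}\qquad(v\in E,\ \zeta\in\mathbb R).\tag{3}$$
Indeed, $|\zeta|\le2|v+\zeta y|$ and $|v|\le|v+\zeta y|+L|\zeta|$.

### A.1 Vector fields adapted to the objective

We use two published results.

**Fact 1** ([9, Theorem 1.3.5], taking the chain parameter in Definition 1.3.3(1) to be $2$). *Let $Z$ range over a semialgebraic family of closed sets of dimension $D$. There are a constant $c$ and a semialgebraic family of filtrations by closed sets $\emptyset=Z^{-1}\subset Z^0\subset\dots\subset Z^D=Z$ with the following properties.*

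*Each $\mathring Z^i=Z^i\setminus Z^{i-1}$ is empty or an $i$-dimensional $C^1$ manifold. For $y\in\mathring Z^i$, let $P_y$ be the orthogonal projection onto its tangent space, and put $\rho_e=\operatorname{dist}(y,Z^e)\in[0,\infty]$. Let $e_0=i$, and let $e_1>\dots>e_l$ be the indices $e<i$ with $\rho_e<\infty$ and $\rho_{e-1}\ge8\rho_e$. Let $y_k$ be a point of $Z^{e_k}$ nearest to $y$. Then, with $1/\infty=0$,*
$$|(\mathrm{Id}-P_y)P_{y_1}\cdots P_{y_k}|\le c\,\rho_{e_1}/\rho_{e_k-1}\qquad(1\le k\le l),\tag{4}$$
*and for every $y'\in\mathring Z^i$ with $|y-y'|\le\rho_{i-1}/4$,*
$$|(P_y-P_{y'})P_{y_1}\cdots P_{y_k}|\le c\,|y-y'|/\rho_{e_k-1}\qquad(0\le k\le l).\tag{5}$$

**Fact 2** (quasi-convex decomposition with parameters [10]). *For each semialgebraic family of sets there is $c_1\ge1$ such that every member is a union of at most $c_1$ pieces with the following property. Any two points $y,y'$ of a piece are joined, within that piece, by a piecewise $C^1$ arc of length at most $c_1|y-y'|$.*

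The next lemma is the extension property of [15, 16]. We include a proof because its constant must be uniform over the family.

**Lemma 2.** *In Fact 1, let $v$ be a unit tangent vector to $\mathring Z^j$ at $\bar y$, and let $0<\rho\le\operatorname{dist}(\bar y,Z^{j-1})$ be finite. There is a $(c_2/\rho)$-Lipschitz map $V$ on the ambient space with $V(\bar y)=v$ and $P_yV(y)=V(y)$ for all $y\in Z$. The constant $c_2\ge1$ depends only on the family.*

*Proof.* Start with $V(y)=(1-|y-\bar y|/\rho)_+v$, which vanishes on $Z^{j-1}$. For $i=j,\dots,D$, replace $V$ by a Lipschitz extension of the map $y\mapsto P_yV(y)$ on $Z^i$. It suffices to show that this map is $cL$-Lipschitz whenever $V$ is $L$-Lipschitz and tangent on $Z^{i-1}$.

If $Z^{i-1}$ is empty, $P_y$ is constant by (5). Otherwise fix $y\in\mathring Z^i$. The choice of indices gives $\rho_{e_{k+1}}\le8^D\rho_{e_k-1}$ for $0\le k<l$, and $\rho_{e_l-1}=\infty$. By tangency,
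$$V(y)=\big(V(y)-V(y_1)\big)+\sum_{k=1}^{l-1}P_{y_1}\cdots P_{y_k}\big(V(y_k)-V(y_{k+1})\big)+P_{y_1}\cdots P_{y_l}V(y_l).$$
The first difference has norm at most $cL\rho_{i-1}$, and the $k$-th difference in the sum has norm at most $cL\rho_{e_k-1}$. Hence (4) and (5) give
$$|(\mathrm{Id}-P_y)V(y)|\le cL\rho_{i-1},\qquad|(P_y-P_{y'})V(y)|\le cL|y-y'|,$$
the second for $y'\in Z^i$ with $|y-y'|\le\rho_{i-1}/4$. This settles such pairs. For any other $y'\in Z^i$, both $y$ and $y'$ are within $5|y-y'|$ of $Z^{i-1}$, and we apply the first bound at both points. ∎

**Lemma 3.** *Let $0<\ell\le2R$, $h\ge1/T$ and $1/q\le\eta\le1$, and let $E$ be a subspace of $\mathbb R^{N+1}$. Suppose that $M$ points of $\mathcal B$ are given, and that the secant $\Delta=\Gamma(x')-\Gamma(x)$ between any two of them satisfies*
$$\operatorname{dist}(\Delta,E)\ge\eta\max\{1,|\Delta|\}.\tag{6}$$
*Put $L=(m/\eta)^{N+2}$. Then for one of these points $x_*$ there is a field $Y$ with*
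$$\operatorname{dist}(\hat Y(x_*),E)\ge1,\qquad|\hat Y(x_*)|\le L,\qquad\operatorname{Lip}Y\le L,$$
$$|\hat Y(x)-\hat Y(x_*)|\le L\big(|\Gamma(x)-\Gamma(x_*)|+1/T\big)\qquad(x\in\mathcal B).\tag{7}$$

*Proof.* **Polynomials.** First replace $f$ by a polynomial $g$ of degree less than $p$, and $\mathcal B$ by any closed ball $U$. We show that a constant number $M_0=M_0(N,p)$ of points suffices. We obtain distance at least $2$ from $E$, and $L_1=c\eta^{-N-2}$ in place of $L$. By rescaling $g$ and $U$, we may assume $\ell=h=1$.

Let $F(x,z)=\iota\,(g(x)-z)$ on $U\times\mathbb R$, where $\iota>0$ is so small that $|\nabla F|\le1$. Let $Z\subset\mathbb R^{N+2}$ be the union of the graphs of $F$ and of $0$ over $U\times\mathbb R$. These sets form a semialgebraic family with parameters $(g,U,\iota)$, to which we apply Fact 1 with $D=N+1$.

Let $\Pi$ be the orthogonal projection onto $E^\perp\times\{0\}$, and put
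$$\Sigma^j=\{y\in\mathring Z^j:|\Pi P_y|\le\eta_0\}.$$
These sets are semialgebraic jointly in all parameters, including $\Pi$ and $\eta_0$. Fact 2 splits them into fewer than $M_0$ pieces in total, for a constant $M_0$. Integration along arcs shows that $\Pi$ is $c_1\eta_0$-Lipschitz on each piece.

Take $\eta_0=\eta/(6c_1)$. Each given point $x$ yields a point $(\Gamma(x),0)\in Z$. If two of these were each within $\eta_0$ of a point of the same piece, then
$$\operatorname{dist}(\Delta,E)\le2\eta_0+c_1\eta_0(|\Delta|+2\eta_0),$$
contradicting (6). So one of them, $y_*=(\Gamma(x_*),0)$, has no point of any $\Sigma^j$ within distance $\eta_0$.

Put $\eta_j=\eta_0(\eta_0/(4c_2))^j$, and let $j$ be the least index with $\operatorname{dist}(y_*,Z^j)\le\eta_j$. Then $1\le j\le N+1$, because $\Sigma^0=Z^0$ and $y_*\in Z$. A point $\bar y\in Z^j$ nearest to $y_*$ is at distance at least $\eta_{j-1}/2$ from $Z^{j-1}$ and is not in $\Sigma^j$. It therefore has a unit tangent vector $v$ with $|\Pi v|>\eta_0$.

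Lemma 2 extends $v$ to a tangent map $V$ with Lipschitz constant $L_0=2c_2/\eta_{j-1}\le c\eta^{-N-1}$. Since $|V(y_*)-v|\le L_0\eta_j=\eta_0/2$, we have $|\Pi V(y_*)|\ge\eta_0/2$ and $|V(y_*)|\le2$.

Write $V=(V',V'')\in\mathbb R^{N+1}\times\mathbb R$. Where $F(u)\ne0$ the two graphs are locally disjoint, so tangency gives
$$V''(u,0)=0,\qquad V''(u,F(u))=\nabla F(u)\cdot V'(u,F(u)).$$
It follows that $|\nabla F(u)\cdot V'(u,0)|\le2L_0|F(u)|$. By continuity this also holds where $F(u)=0$. Define
$$(Y(x),\zeta(x))=\frac4{\eta_0}V'\big((x,g(x_*)),0\big)\in\mathbb R^N\times\mathbb R.$$
This map is $(4L_0/\eta_0)$-Lipschitz, and the previous inequality becomes
$$|\partial_Yg(x)-\zeta(x)|\le(8L_0/\eta_0)\,|g(x)-g(x_*)|.$$
In particular $\hat Y(x_*)=(4/\eta_0)V'(y_*)$, and all four conclusions follow.

**Smooth functions.** Cover $\mathcal B$ by at most $cb^{1/4}$ balls of radius $\varrho=b^{-1/(4N)}$ centered in $\mathcal B$. One of them contains $M_0$ of the $M$ points. Let $U$ be the concentric ball of radius $2\varrho$, and $g$ the Taylor polynomial of $f$ of degree $p-1$ at the center. Since $p-1>12NK^3$,
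$$|f-g|+|\nabla f-\nabla g|\le c\varrho^{p-1}\le T^{-3}\quad\text{on }U.$$
Replacing $f$ by $g$ changes $\Gamma$ by at most $T^{-2}$, so (6) holds for $g$ with $\eta/2$. We obtain $x_*$ and a map $Y$ on $U$ with $|Y|\le cL_1$, where $L_1\le cq^{N+2}\le T$. Passing back to $f$ changes $\hat Y$ by at most $cL_1T^{-2}\le1$.

Finally, multiply $Y$ by a $(1/\varrho)$-Lipschitz cutoff $\chi$ that equals $1$ on the smaller ball and $0$ outside $U$. Since $1-\chi(x)\le(2R/\varrho)|\Gamma(x)-\Gamma(x_*)|$, the conclusions hold with constant $cL_1/\varrho\le L$. ∎

### A.2 Perturbed gradient flows

For a Lipschitz function $u$ on a compact interval $I$, let
$$H_I(u)=\sup_{s<t\text{ in }I}\frac{|u_t-u_s|^2}{t-s}.$$
The ratio extends continuously by zero to $s=t$. So the supremum is attained and depends continuously on the endpoints of $I$. By Cauchy–Schwarz, $H_{I\cup I'}\le H_I+H_{I'}$ for adjacent intervals.

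A *path* is a $c$-Lipschitz map $x$ from an interval of length at most $T$ into $\mathcal B$. Its *noise* is $w_t=x_t+\int^t\nabla f(x_u)\,du$. The symbols $\sup_I$, $\min_I$ and $\operatorname{osc}_I=\max_I-\min_I$ refer to values along the path.

**Lemma 4.** *Let $x$ be a path on $I=[s,t]$ and let $v$ be $c$-Lipschitz. Suppose $H_I(x)\le H$ and $H_I(v)\le H'$, with $H,H'\ge1/T$. For every Lipschitz vector or matrix function $X$,*
$$\Big|\int_I\big(X(x_u)-X(x_s)\big)\,dv_u\Big|\le c\log T\,\sqrt{HH'}\,|I|\operatorname{Lip}X.\tag{8}$$
*If also $H_I(w)\le H$, then every field $X$ satisfies*
$$\Big|X(x_s)\cdot(x_t-x_s)+\int_I\partial_Xf(x_u)\,du\Big|\le|X(x_s)|\sqrt{H_I(w)|I|}+mH|I|\operatorname{Lip}X.\tag{9}$$

*Proof.* We use the dyadic form of Young's argument [22]. The left Riemann sums with $2^i$ and $2^{i+1}$ equal parts differ by at most $\frac12\sqrt{HH'}|I|\operatorname{Lip}X$, and the sum with one part is zero. The sum with $2^i$ parts is within $c2^{-i}|I|^2\operatorname{Lip}X$ of the integral. Taking $2^i$ of order $T^2$ proves (8). Taking $v=w-x$ gives (9). ∎

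**Lemma 5.** *Let $\psi$ be continuous on $I=[s,t]$ with $\psi(s)=0$ and $\psi(t)\ge1$, and let $0<\vartheta\le1/(4M)$. There are $M$ successive subintervals, each of length at most $4M\vartheta|I|$, such that:*

- *on each, $\psi$ rises by exactly $\vartheta$, from its minimum at the left end to its maximum at the right end;*
- *the values of $\psi$ at successive left ends increase by at least $1/(2M)$.*

*Proof.* To a band $[u,u+\vartheta]\subset[0,1]$ assign the interval that ends at the first visit to $u+\vartheta$ and starts at the last earlier visit to $u$. Non-overlapping bands give non-overlapping intervals, in the same order. For $i=1,\dots,M$, the range $[(i-1)/M,(i-\frac12)/M]$ contains at least $1/(4M\vartheta)$ non-overlapping bands. Choose the one with the shortest interval. ∎

In the next two proofs, $\vartheta$ and $\kappa\le\vartheta$ are small negative powers of $m$, with $\vartheta$ chosen first. The exponents hidden in $\lesssim$ within each inductive step do not depend on these two choices.

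**Lemma 6.** *If a path on $I_0$ has $H_{I_0}(w)\le a$, where $a\ge1/T$, then $H_{I_0}(x)\lesssim a+\operatorname{osc}_{I_0}f$.*

*Proof.* By increasing $a$, we may assume $\operatorname{osc}_{I_0}f\le a$. Call $I=[s,t]\subset I_0$ *extremal* if $\ell=|x_t-x_s|$ satisfies $\ell^2=H_I(x)|I|>0$. In that case $x(I)$ has diameter $\ell$. Every interval on which $x$ is not constant contains an extremal one with the same value of $H$. Put
$$D_I(X)=\operatorname{Lip}X+a^{-1}\sup_I|\partial_Xf|.$$
We prove the following for $j=N+1,\dots,0$. The case $j=0$ is the lemma.

> There is an exponent $d_j$ such that no extremal $I$ with $H_I(x)\ge m^{d_j}a$ admits a $j$-dimensional space $\mathcal V$ of fields satisfying $\ell D_I(X)\le m^{-d_j}|X(x_s)|$.

On such a space $X\mapsto X(x_s)$ is injective, which settles $j=N+1$. Assume the statement for $j+1$, and suppose that $I$ and $\mathcal V$ violate it for $j$, with $m^{-d_j}=\kappa$. Let $E_0=\{X(x_s):X\in\mathcal V\}$.

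For $X\in\mathcal V$ with $|X(x_s)|=1$, inequality (9) gives
$$|X(x_s)\cdot(x_t-x_s)|\le(\kappa+\sqrt\kappa+m\kappa)\ell\le\ell/2.$$
So some unit vector $\nu\perp E_0$ has $\nu\cdot(x_t-x_s)\ge\ell/2$. Apply Lemma 5 to $\psi=2\nu\cdot(x-x_s)/\ell$, and replace each resulting interval by an extremal subinterval with the same $H$. Each new interval $I'$, with displacement $\ell'$, satisfies
$$H_{I'}(x)\ge\frac{\vartheta H_I(x)}{16M}\gtrsim\frac{\vartheta a}\kappa,\qquad\ell'\le\sqrt{4M\vartheta}\,\ell .$$

Their starting points are separated by at least $\ell/(4M)$ in direction $\nu$. They therefore satisfy (6) with $h=a$, $E=E_0\times\mathbb R$ and $\eta=1/(8M)$. Lemma 3 selects one interval $I'$, starting at $x_*$, and a field $Y$ with
$$\operatorname{dist}(Y(x_*)/\ell,E_0)\ge1,\qquad|Y(x_*)|/\ell\le L,\qquad D_I(Y)\le4L,\qquad L\lesssim1.$$

Let $W=X+\zeta Y/\ell$ with $X\in\mathcal V$ and $\zeta\in\mathbb R$. Since $|X(x_*)-X(x_s)|\le\kappa|X(x_s)|$, inequality (3) gives $|W(x_*)|\gtrsim|X(x_s)|+|\zeta|$ for small $\kappa$. Thus these fields form a space of dimension $j+1$, and
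$$\ell'D_{I'}(W)\lesssim\sqrt\vartheta\,|W(x_*)|.$$
Choosing $\vartheta$ and then $\kappa$ small enough contradicts the statement for $j+1$. ∎

**Lemma 7.** *In the setting of Lemma 6, suppose also that $|I_0|\operatorname{osc}_{I_0}f\le1$. Then $f(x_t)-f(x_s)\lesssim a$ for all $s<t$ in $I_0$.*

*Proof.* Call $I=[s,t]\subset I_0$ an *ascent of height* $h\ge a$ if, along $I$, the function $f$ is minimal at $s$, is maximal at $t$, and rises by $h$. Any interval over which $f$ rises by at least $h$ contains such an ascent. Each ascent has its own scales $h$ and $\ell=\sqrt{h|I|}\le1$, and its own seminorm
$$D_I(X)=\operatorname{Lip}X+h^{-1}\operatorname{osc}_I\partial_Xf .$$
By Lemma 6 there is $1\le\Lambda\lesssim1$ such that $H_I(x)\le\Lambda^2h$ on every ascent. In particular, $x(I)$ has diameter at most $\Lambda\ell$. We prove the following for $j=N+1,\dots,0$.

> There is an exponent $d_j$ such that no ascent with $h\ge m^{d_j}a$ admits a $j$-dimensional space $\mathcal V$ of fields satisfying $D_I(X)\le m^{-d_j}|\hat X(x_s)|$.

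Again $X\mapsto X(x_s)$ is injective on such a space, which settles $j=N+1$. Assume the statement for $j+1$, and suppose that $I$ and $\mathcal V$ violate it for $j$, with $m^{-d_j}=\kappa$. Let $E=\{\hat X(x_s):X\in\mathcal V\}$. For $X\in\mathcal V$, the vector $\hat X$ varies along $I$ by at most $\Lambda\kappa|\hat X(x_s)|$.

For $u<u'$ in $I$, put
$$\nu(u,u')=\big((x_{u'}-x_u)/\ell,\ (u'-u)/|I|\big),\qquad|\nu(u,u')|\le2\Lambda .$$
Apply (9) on $[u,u']$ and divide by $\ell^2=h|I|$. Using $a\le\kappa h$ and the bound on the variation of $\hat X$, we obtain
$$|\hat X(x_s)\cdot\nu(u,u')|\lesssim\sqrt\kappa\,|\hat X(x_s)|.$$
So the projection of every $\nu(u,u')$ onto $E$ has norm $\lesssim\sqrt\kappa$.

Apply Lemma 5 to $\psi=(f(x)-f(x_s))/h$. This gives $M$ ascents of height $\vartheta h\ge\vartheta a/\kappa$, with length scales $\ell'\le2\sqrt M\vartheta\ell$. Let $u<u'$ be two of their starting times, and write
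$$\Delta=\Gamma(x_{u'})-\Gamma(x_u)=(\Delta',\Delta''),\qquad\Delta''\ge\tfrac1{2M},\quad|\Delta|\le2\Lambda.$$
If $|\Delta'|\le1/(4M\Lambda)$, then $\nu(s,t)\cdot\Delta\ge1/(4M)$. Otherwise $\nu(u,u')\cdot\Delta\ge|\Delta'|^2\ge(4M\Lambda)^{-2}$, because $\Delta''>0$. In either case $1\lesssim\sqrt\kappa+\operatorname{dist}(\Delta,E)$. For small $\kappa$, condition (6) therefore holds with some $\eta\gtrsim1$.

Lemma 3 selects one of the ascents $I'$, starting at $x_*$, and a field $Y$, with $L\lesssim1$. Along $I'$ we have $|\Gamma-\Gamma(x_*)|\le\Lambda\ell'/\ell+\vartheta\lesssim\vartheta$. Hence (7) gives $D_{I'}(Y)\lesssim1$. For $X\in\mathcal V$ we have
$$D_{I'}(X)\le D_I(X)/\vartheta\le|\hat X(x_s)|.$$
By (3), each $W=X+\zeta Y$ satisfies $|\hat W(x_*)|\gtrsim|\hat X(x_s)|+|\zeta|$. So these fields form a space of dimension $j+1$, and $D_{I'}(W)\lesssim|\hat W(x_*)|$.

Passing to the scales $(\ell',\vartheta h)$ of $I'$ multiplies $|\hat W(x_*)|$ by at least $1/(2\sqrt M\vartheta)$. In those scales, $D_{I'}(W)\lesssim\vartheta|\hat W(x_*)|$. Choosing $\vartheta$ and then $\kappa$ small enough contradicts the statement for $j+1$. ∎

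### A.3 Markovian noise and the tracking error

Let $t_R$ be the largest index such that $\theta_0,\dots,\theta_{t_R}\in\mathcal B$. Put $\xi_t''=B(\theta_t)C^{-1}\xi_t'$ and $\Phi=\mathrm{Id}-\beta C$.

**Lemma 8.** *With probability at least $1-\frac12T^{-\log T}$, the following hold for all $i<l\le t_R$.*

*(a) If $l-i\le n$, the sums of $\xi_t$, $\xi'_t$ and $\xi''_t$ over $i\le t<l$ each have norm at most $c\log T\sqrt{l-i}$.*

*(b) $\big|\sum_{t=i}^{l-1}\Phi^{l-1-t}\xi'_t\big|\le c\log T\min\{\sqrt{l-i},\beta^{-1/2}\}$, and $|\omega_l|\le c$.*

*(c) A pause at checkpoint $\theta$, completed by time $t_R$, has $|\bar G_e+\nabla f(\theta)|\le c\log T/\sqrt n$.*

*Proof.* Condition on the epoch lengths. Stop when $\theta_t$ leaves $\mathcal B$ or $|\omega_t|$ exceeds $R'=R+\lambda^{-1}\sup_{\mathcal B}|C\omega^*|+1$.

We use the Poisson equation, as in [4]. Each noise term has the form $\xi(u_t,O_t)$, where $u_t=(\theta_t,\omega_t)$ and $O_t$ is the transition. On bounded sets, $\xi$ is bounded and Lipschitz in $u$, and it has stationary mean zero. By Assumption 3,
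$$U(u,s)=\sum_{t\ge0}\mathbb E[\xi(u,O_t)\mid S_0=s]$$
is also bounded and Lipschitz in $u$. The terms $\xi(u_t,O_t)+U(u_t,S_{t+1})-U(u_t,S_t)$ are bounded martingale differences up to the stopping time.

Since $|u_{t+1}-u_t|\le c\beta$, the $U$ terms sum to at most $c+c\beta(l-i)$ in norm. Azuma's inequality and a union bound show that, with the stated probability, all three noise sums are at most
$$c\log T\sqrt{l-i}+c\beta(l-i)$$
for all $i<l$ up to the stopping time. This gives (a), because $\beta=n^{-1/2}$.

In an eigenbasis of $C$, each coordinate of the sum in (b) is the average of the sum of the last $\min\{\nu,l-i\}$ noise terms, where $\nu$ is geometric with mean at most $1/(\beta\lambda)$. Jensen's inequality gives the first bound in (b). Unrolling $\omega_{t+1}=\Phi\omega_t+\beta C\omega^*(\theta_t)+\beta\xi'_t$ then gives
$$|\omega_l|\le R'-1+c\sqrt\beta\log T<R'.$$
So the stop is never caused by $\omega$.

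For (c), average (2) over the pause. The average of $Cz_t$ differs from that of $\xi'_t$ by at most $2R'/(\beta n)=2R'/\sqrt n$. Now use (a). ∎

The next two lemmas hold on this event, up to time $t_R$.

**Lemma 9.** *For indices $i<l$ in one epoch,*
$$|\omega_l-\omega_i|\le c\max_{i\le t\le l}|\theta_t-\theta_i|+c\beta\log T\sqrt{l-i}.$$

*Proof.* Let $\alpha\le\beta/q^4$ be the stepsize, and write $g_t=|\nabla f(\theta_t)|$. For every fixed $\theta$ and all $i<l$, (2) gives
$$\omega_l-\omega^*(\theta)=\Phi^{l-i}(\omega_i-\omega^*(\theta))+\beta\sum_{u=i}^{l-1}\Phi^{l-1-u}\big[C(\omega^*(\theta_u)-\omega^*(\theta))+\xi'_u\big].\tag{10}$$

Fix $t$ in the epoch and put $\rho=1-\beta\lambda/2$. Taking maxima over the indices $l\le t$ of the epoch, define
$$\Theta=\max_l\rho^{t-l}|\theta_l-\theta_t|,\qquad\Omega=\max_l\rho^{t-l}|\omega_l-\omega^*(\theta_t)|.$$
Use (10) with $\theta=\theta_t$, starting from the beginning of the preceding pause. Its first term is at most $ce^{-\lambda\sqrt n}$, and $|\Phi|\le\rho^2$. Lemma 8(b) therefore gives $\Omega\le c(\Theta+\sqrt\beta\log T)$.

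Summing the updates of $\theta$ from $l$ to $t$ and using Lemma 8(a) gives
$$\Theta\le c(\alpha/\beta)\big(g_t+\Theta+\Omega+\sqrt\beta\log T\big).$$
Since $\alpha/\beta\le q^{-4}$, these two inequalities imply
$$|z_t|\le\Omega\le c\big(\sqrt\beta\log T+(\alpha/\beta)g_t\big).\tag{11}$$

Now let $i<l$ be as in the statement. Put $D=\max_{i\le t\le l}|\theta_t-\theta_i|$ and $\nu=\min\{l-i,\lfloor1/\beta\rfloor\}$. Summing $\nu$ updates of $\theta$ from index $i$ and using (11) yields
$$\alpha\nu g_i\le D+c\alpha\nu\big(D+\sqrt\beta\log T+(\alpha/\beta)g_i\big)+c\alpha\sqrt\nu\log T.$$
Hence $\alpha\nu g_i\le c(D+\alpha\sqrt\nu\log T)$, and (11) gives $\beta\nu|z_i|\le c(D+\beta\sqrt\nu\log T)$. Finally, apply (10) with $\theta=\theta_i$, subtract $z_i$, and use $|\Phi^{l-i}-\mathrm{Id}|\le2\beta\nu$ and Lemma 8(b). ∎

From now on, $x$ is the piecewise linear interpolation of $\theta_0,\dots,\theta_{t_R}$ in which step $t$ takes time $\alpha_t$. Pauses take no time. Put $a_k=q^6\alpha^{(k)}$.

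**Lemma 10.** *If a time interval $I$ is covered by epochs of level at most $k$, then*
$$f(x_t)-f(x_s)\le a_k\qquad(s<t\text{ in }I),\tag{12}$$
$$H_I(x)\lesssim a_k+\operatorname{osc}_If,\qquad H_I(w)\lesssim q^{-6}(a_k+\operatorname{osc}_If).\tag{13}$$

*Proof.* First let $I$ lie in one epoch with stepsize $\alpha$. Then $\alpha\ge1/T$ and $\alpha|I|\le\alpha^2n\le q^{-8}$. We claim that
$$H_I(x)\le q^7\alpha\quad\Longrightarrow\quad H_I(w)\le m\alpha.\tag{14}$$

Let $v$ interpolate $(\alpha/\beta)\omega_t$ on the same time grid. Both $v$ and $w$ are $c$-Lipschitz, so partial steps contribute only $c\alpha$ to $H$. It therefore suffices to consider increments between grid points. Lemma 9 gives
$$H_I(v)\le cq^{-8}H_I(x)+c\alpha\log^2T\le c\alpha\log^2T.$$
Eliminating $z_t$ between the two equations in (2) shows that the increment of $w$ over a grid interval of duration $\tau$ is
$$\alpha\sum_t(\xi_t-\xi_t'')+\int B(x)C^{-1}dv+\mathcal O(\alpha\tau).$$
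By Lemma 8(a) and (8), its norm is at most
$$c\log T\sqrt{\alpha\tau}\,\big(1+\log T\sqrt{q^7\alpha\tau}\big)\le c\log T\sqrt{\alpha\tau}.$$
This proves (14).

Next suppose that $\operatorname{osc}_If\le q^6\alpha$. If $H_I(x)>q^7\alpha$, some initial subinterval has $H(x)=q^7\alpha$ exactly. On that subinterval, (14) and Lemma 6 give $H(x)\lesssim q^6\alpha$, a contradiction. So (14) applies to $I$, and Lemmas 6 and 7 give
$$H_I(w)\lesssim\alpha,\qquad H_I(x)\lesssim q^6\alpha,\qquad f(x_t)-f(x_s)\lesssim\alpha\quad(s<t\text{ in }I).\tag{15}$$
The last bound holds throughout the epoch, since a larger rise would contain an ascent that violates it and has height at most $q^6\alpha$. Summing over at most $m$ epochs proves (12).

For a general $I$, cut it at the epoch boundaries. Within an epoch of stepsize $\alpha$, cut again whenever $f$ has fallen by $q^6\alpha/2$ since the previous cut. Each piece has oscillation at most $q^6\alpha$, and the epoch contributes at most $1+2\operatorname{osc}_If/(q^6\alpha)$ pieces. Summing (15) over the pieces proves (13). ∎

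A *$k$-block* consists of the $b^{k+1}-1$ epochs whose indices lie strictly between consecutive multiples of $b^{k+1}$. It contains $b-1$ epochs of level $k$. For $k\ge1$, these separate $b$ consecutive $(k-1)$-blocks. An epoch of level $k$ is immediately followed by a $k'$-block for every $k'<k$. The whole run is one $K$-block.

For a given epoch, let $Q_i$ be $1/T$ plus the difference between the initial value of $f$ and its minimum along the first $i$ interpolated steps. Put $i_0=\lceil n/q^3\rceil$. Call the epoch *calm* if its length satisfies
$$n_e\ge i_0\qquad\text{and}\qquad Q_{n_e}\le(1+q^{-2})Q_{n_e-i_0}.$$
Epochs that start outside $\mathcal B$ are declared calm.

**Lemma 11.** *With probability at least $1-\frac12T^{-\log T}$, for every $k$, every $k$-block contains $M$ calm epochs of level $k$.*

*Proof.* Condition on the entire data trajectory and on the earlier epoch lengths. This determines $Q_0,\dots,Q_n$, as if the epoch ran for $n$ steps, and leaves $n_e$ uniform.

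Suppose the epoch starts in $\mathcal B$. Since $f\ge0$, we have $1/T=Q_0\le\dots\le Q_n\le c$. Therefore
$$\sum_{i=i_0}^n\log(Q_i/Q_{i-i_0})\le i_0\log(cT).$$
At most $i_0+ci_0q^2\log T\le n/2$ values of $n_e$ fail the test. So each epoch is calm with conditional probability at least $1/2$. By Azuma's inequality, a given block fails with probability at most $e^{-b/c}$. There are at most $m$ blocks. ∎

## B Proof of Theorem 1

Work on the events of Lemmas 8 and 11, and assume that all iterates lie in $\mathcal B$. Suppose, for a contradiction, that
$$|\nabla f(\theta)|^2\ge q^{14N+28}/n\quad\text{at every checkpoint }\theta.\tag{16}$$
For $0\le j\le N$ and $0\le k\le K$, put
$$\epsilon_j=q^{6+7j}/\sqrt n,\qquad h_{j,k}=\epsilon_j^2q^k.$$

**Lemma 12.** *Let $I=[s,t]$ be the time interval of a $k$-block. Suppose there is a $j$-dimensional space $\mathcal V$ of fields such that*
$$\sup_I|\partial_Xf|+h_{j,k}\operatorname{Lip}X\le q^{-3}\epsilon_j\min_I|X|\qquad(X\in\mathcal V).\tag{17}$$
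*Then $\operatorname{osc}_If\ge h_{j,k}$.*

*Proof.* We use induction on $k$, for all $j$ at once. The statement contains no hidden factors, so powers of $m$ do not accumulate during the induction.

**Levels $k\le12$.** The block contains a calm epoch of level $0$, which lasts at least $\tau=q^{-3}$. Let $\theta$ be its checkpoint. On its first $\tau$ time units, $\int\nabla f$ is the increment of $w-x$. Since $\nabla f$ is Lipschitz on $\mathcal B$, (13) gives
$$\tau|\nabla f(\theta)|\lesssim\sqrt{(a_0+\operatorname{osc}_If)\tau}.$$
By (16), $q^6/n+\operatorname{osc}_If\gtrsim q^{14N+25}/n$. Hence $\operatorname{osc}_If\ge q^{14N+24}/n=h_{N,12}\ge h_{j,k}$.

**Levels $k\ge13$.** Write $\epsilon=\epsilon_j$ and $h=h_{j,k-1}$, and suppose that $\operatorname{osc}_If<h_{j,k}=qh$. Note that $h\ge q^{11+k}/n\ge q^5a_k$.

Consider the endpoints of $M$ calm epochs of level $k$. Between any two of them lies a $(k-1)$-block. This block inherits (17), so its oscillation is at least $h$. By (12), the values of $f$ at the two endpoints differ by at least $h-2a_k\ge h/2$.

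Define
$$\tau=\min\{n\alpha^{(k)}/q^3,\ 1/h\},\qquad\ell=\sqrt{h\tau}\le1.$$
During the last $i_0$ steps of each of these epochs, the running minimum of $f$ falls by at most $q^{-2}(qh+1/T)$. Together with (12), this gives
$$\operatorname{osc}f\le2h/q\quad\text{on the last $\tau$ time units of each of the $M$ epochs}.\tag{18}$$

*Verifying the hypothesis of Lemma 3.* If $\ell=1$, put $E_0=\mathbb R^N$.

If $\ell<1$, put $E_0=\{X(x_s):X\in\mathcal V\}$, which has dimension $j$ by (17). In this case $\alpha^{(k)}=q^k/n$. Indeed, otherwise $h\ge q^7/\sqrt n$ and $n\alpha^{(k)}/q^3=\sqrt n/q^7\ge1/h$, which would give $\ell=1$. Consequently
$$\tau=q^{k-3},\qquad\ell=\epsilon q^{k-2},\qquad h/\ell=q\epsilon,\qquad|I|\le mq^k,$$
and (13) gives $H_I(x)\lesssim\epsilon^2q^k$ and $H_I(w)\lesssim\epsilon^2q^{k-6}$. For $X\in\mathcal V$ with $|X(x_s)|=1$ and $u\in I$, (9) and (17) then yield
$$|X(x_s)\cdot(x_u-x_s)|\lesssim\epsilon q^{k-3}=\ell/q,\qquad|X(x_u)-X(x_s)|\lesssim q^{-3}.\tag{19}$$

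Let $E=E_0\times\{0\}$. In both cases, each secant $\Delta$ between the $M$ endpoints has a projection onto $E$ of norm at most $2R$. Its last coordinate has absolute value at least $1/2$. So (6) holds with $\eta=1/(5R)$. Lemma 3 gives an endpoint $x_*$ and a field $Y$, with $L\lesssim1$.

*The new direction is flat.* On the interval of length $\tau$ ending at $x_*$, (13) and (18) give $H(x),H(w)\lesssim h/q$. Along this interval we thus have $|\Gamma-\Gamma(x_*)|\lesssim q^{-1/2}$, and by (7), $|\hat Y-\hat Y(x_*)|\lesssim q^{-1/2}$. Apply (9) to $Y$ on this interval and divide by $\ell^2=h\tau$. We obtain
$$|\partial_Yf(x_*)|/h\lesssim q^{-1/2}.$$
Since $\operatorname{dist}(\hat Y(x_*),E)\ge1$, it follows that
$$\operatorname{dist}(Y(x_*)/\ell,E_0)\ge1/2.\tag{20}$$
This is impossible if $E_0=\mathbb R^N$. So $\ell<1$ and $j<N$.

*Adding the new direction.* Let $I'\subset I$ be the $(k-13)$-block that starts at $x_*$. Since $|I'|\le mq^{k-13}$ and $H_I(x)\lesssim\epsilon^2q^k$, the set $x(I')$ has diameter $\lesssim q^{-4}\ell$. Hence $Y/\ell$ varies by $\lesssim q^{-4}$ along $I'$. Also, (7) and $\operatorname{osc}_If<qh$ give $\sup_{I'}|\partial_Yf|\lesssim qh$.

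For $W=X+\zeta Y/\ell$ with $X\in\mathcal V$, inequalities (3), (19) and (20) give
$$\min_{I'}|W|\gtrsim|X(x_s)|+|\zeta|.$$
So these fields form a space of dimension $j+1$. Since $h_{j+1,k-13}=q^2h$,
$$\sup_{I'}|\partial_Wf|+h_{j+1,k-13}\operatorname{Lip}W\lesssim q^{-2}\epsilon|X(x_s)|+\frac{q^2h}\ell|\zeta|\lesssim q^3\epsilon\min_{I'}|W|.$$
The left side is therefore at most $q^4\epsilon\min_{I'}|W|=q^{-3}\epsilon_{j+1}\min_{I'}|W|$. This is (17) for $(j+1,k-13)$. The induction hypothesis gives $\operatorname{osc}_{I'}f\ge q^2h$, which contradicts $\operatorname{osc}_If<qh$. ∎

Apply Lemma 12 to the whole run, with $j=0$ and $\mathcal V=\{0\}$. It gives
$$\operatorname{osc}f\ge h_{0,K}=q^{12}T/n\ge q^{12}.$$
This is impossible for large $T$, because $0\le f\le c$ on $\mathcal B$. So (16) fails at some checkpoint. By Lemma 8(c) and the choice of the output,
$$|\nabla f(\hat\theta)|\le\frac{q^{7N+14}+c\log T}{\sqrt n}.$$
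Since $J=2f$ and $n\ge T/(4m)$,
$$\|\nabla J(\hat\theta)\|^2\le\frac{64\,m\,q^{14N+28}}T\le\frac{q^{14N+29}}T=T^{-1+\frac{14N+29}K}.$$
The events of Lemmas 8 and 11 hold together with probability at least $1-T^{-\log T}$. This proves Theorem 1. ∎

### B.1 Proof of Corollary 1

Part (i) follows from Theorem 1 because $\nabla J$ is bounded on $\mathcal B$.

For part (ii), choose $R\ge\max\{1,\|\omega_0\|\}$ so that the sublevel set lies in the ball of radius $R-1$. On the event of Lemma 8, (12) gives
$$J(\theta_{t_R})\le J(\theta_0)+2q^2\beta\le J(\theta_0)+1.$$
Hence $|\theta_{t_R}|\le R-1$. A further step has length at most $c\beta<1$, so the iterates never leave $\mathcal B$. The proof of Theorem 1 then applies on the same events.

For softmax, $\bar V_s(\theta)$ is within $\sigma^{-1}\log|\mathcal A|$ of $\max_a\theta^\top\phi_{s,a}$. So $C\omega^*(\theta)$ is within a bounded distance of
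$$\gamma\mathbb E_\mu\big[\phi_t\max_a\phi_{S_{t+1},a}^\top\theta\big]-C\theta .$$
This map is continuous and positively homogeneous. Unless it vanishes at some $\theta\ne0$, we have $J(\theta)\to\infty$ as $\|\theta\|\to\infty$.

If it does vanish at such a point, then $\det\big(C-\gamma\mathbb E_\mu[\phi_t\phi_{S_{t+1},\pi(S_{t+1})}^\top]\big)=0$ for some deterministic policy $\pi$. For finite $\mathcal S$ these determinants are finitely many polynomials in $\gamma$, each nonzero at $\gamma=0$. They have finitely many roots in total. ∎

### B.2 Proof of Proposition 1

Take $\mathcal S=\{0,1\}$, one action, $\phi\equiv1$ and $S_0=0$. Let $S_1,S_2,\dots$ be independent Bernoulli$(u)$ variables, and let $r_t=S_{t+1}$. Then $J(\theta)=(u-(1-\gamma)\theta)^2$, and
$$\|\nabla J(\hat\theta)\|^2=4(1-\gamma)^2\big(u-(1-\gamma)\hat\theta\big)^2.$$
Under the uniform prior on $u\in[0,1]$, the Bayes squared error for estimating $u$ from $T$ samples is $1/(6(T+2))$ [12]. The worst-case error is at least the Bayes error, which proves the bound. ∎

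## C Softmax and Mellowmax Are Smooth of Every Order

*Proof of Lemma 1.* In both cases $\bar V_s(\theta)=\Psi\big((\theta^\top\phi_{s,a})_{a\in\mathcal A}\big)$ for one $C^\infty$ function $\Psi$ that does not depend on $s$. By Assumption 2, the inner linear maps have norm at most $\sqrt{|\mathcal A|}$. The chain rule therefore bounds each derivative of $\bar V_s$ on bounded sets, uniformly in $s$. ∎
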